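# Minimax-Distance Path Tracking Without Preview for Uncertain Dubins Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves a worst-case path tracking problem for a Dubins vehicle with bounded multiplicative disturbances on its speed and turn rate. Let $r$ be the minimum turning radius under the least favorable disturbance, and let the path have radius of curvature at least $\underline R>r$. For each $w\le r$, we find in closed form the largest set of initial errors from which the lateral error can be held within $w$ and the heading error within $\pi/2$. One sliding mode controller keeps all these sets invariant and removes both errors within a finite traveled distance. Among controllers that respect the error bounds and do not see the path ahead, its worst-case distance is optimal up to an arbitrarily small excess, and exactly optimal if $\underline R>4r/3$. If $\underline R\le r$, no such controller has a finite worst-case distance from a nonzero error.

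## 1. Introduction

Motion planners for wheeled and fixed-wing vehicles commonly return paths of bounded curvature. Slip and similar effects reduce the turning ability that is left for following them. A planner therefore needs to know how sharply its paths may bend, which errors can be tolerated, and how far the vehicle may travel before an error is removed.

Without disturbances, Balluchi et al. (1996) gave a sliding mode path tracking law. Souères et al. (2000) found the feedback that joins a straight route in the shortest distance, and Balluchi et al. (2001) adapted it into a stabilizing controller for curved paths. Sliding mode laws for following curves with saturated steering are also analyzed by Matveev et al. (2011) and, with wheel slip, in Hoy (2014, Ch. 9). Liniger and Van Gool (2020) treated the curvature ahead as an adversary, as we do. For a variable-speed model, they gave an explicit safe set with zero heading error and computed the maximal safe set numerically.

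The closest work is Xue and Yong (2026), whose model we use. Let $R$ be the nominal turning radius and $\bar d_1,\bar d_2<1$ the relative disturbance bounds on speed and turn rate, and set

$$r=R\,\frac{1+\bar d_1}{1-\bar d_2}.\tag{1}$$

Their theorems give an invariant set of lateral half-width $w\le R$ when $\underline R\ge 2r-w$, and asymptotic convergence when also $r\le 2R$. They give no bound on the convergence distance.

*Contributions.* We replace both conditions by $\underline R>r$, for all $\bar d_1,\bar d_2<1$ and $w\le r$. We determine the maximal invariant set (Theorem 1) and prove convergence within an explicit distance (Theorem 2). We then show that neither this distance nor the threshold $r$ can be improved by a controller that has no preview of the path and respects the error bounds (Theorem 3). To our knowledge, this minimax distance has not been determined before for curved paths.

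Our switching curve is a nonlinear relative of Bushaw's chain of semicircles for the harmonic oscillator (see Pontryagin et al. (1962)). The verification method and the notion of a dispersal arc come from Isaacs (1965).

## 2. Problem Formulation

*System Model.* Following Ríos et al. (2024) and Xue and Yong (2026), consider

$$\dot x=(1+d_1)v\cos\theta,\qquad \dot y=(1+d_1)v\sin\theta,\qquad \dot\theta=(1+d_2)\omega .$$

The speed $v>0$ is constant, the input is $u=R\omega/v\in[-1,1]$, and the disturbances are measurable with $|d_i(t)|\le\bar d_i<1$. We call $d_1\equiv\bar d_1$, $d_2\equiv-\bar d_2$ the *extreme disturbance*. Under it, the minimum turning radius is $r$.

*Path Tracking Objective.* We admit the following paths.

**Assumption 1** (Reference Paths). The path $\hat g:\mathbb R\to\mathbb R^2$ is parametrized by arc length, is $C^1$ and piecewise $C^2$, and has signed curvature $|\kappa|\le1/\underline R$.

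A finite path can be extended by rays. Write the position as $\hat g(\hat s)+e\,n(\hat s)$, where $n$ is the left normal, and let $\psi$ be the heading relative to the tangent at $\hat s$. The projection $\hat s$ is followed continuously, which is possible while $|e|<\underline R$. Hence the path is allowed to approach itself.

A prime denotes differentiation with respect to the traveled distance $\ell$, where $\dot\ell=(1+d_1)v$. The error $z=(e,\psi)$ obeys

$$e'=\sin\psi,\qquad \psi'=au-\frac{\kappa\cos\psi}{1-\kappa e},\qquad a=\frac{1+d_2}{(1+d_1)R}\ge\frac1r,\tag{2}$$

and $\hat s'=\cos\psi/(1-\kappa e)$. These equations are unchanged by the reflection $(z,u,\kappa)\mapsto(-z,-u,-\kappa)$. A distance $\ell$ takes time at most $\ell/((1-\bar d_1)v)$.

A *controller* assigns a nonempty set of motions to each path, disturbance and initial pose. It has *no preview* if the following holds whenever two paths agree on $(-\infty,s_1]$. For the same disturbance and initial pose, every initial portion of a motion for one path during which $\hat s\le s_1$ is also an initial portion of a motion for the other. Such a controller may use memory, the curvature met so far, and even the disturbances.

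Let $\mathcal B_w=[-w,w]\times[-\frac\pi2,\frac\pi2]$. For a given controller, let $J(z_0)$ be the distance traveled from the error $z_0$ until $z=0$, maximized (as a supremum) over paths, disturbances and motions. Set $J(z_0)=\infty$ if one of these motions leaves $\mathcal B_r$.

**Problem 1.** For $0<w\le r$, find

1. the largest set of initial errors from which $z$ can be kept in $\mathcal B_w$ for all paths and disturbances, and
2. the infimum of $J$ on this set over controllers without preview, together with a feedback that realizes it to any desired accuracy.

## 3. Main Results

Let $\delta=\underline R-r>0$. The controller is

$$\omega=\frac vR\operatorname{sign}\sigma,\qquad \sigma(e,\psi)=-\psi-\operatorname{sign}(e)\,\Phi_\epsilon(|e|).\tag{3}$$

Closed-loop motions may use any $u\in[-1,1]$ where $\sigma=0$. They exist and include all Filippov solutions (Filippov, 1988). We build $\Phi_\epsilon$ in four steps.

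*Polar coordinates.* Put $h(\psi)=\underline R-r\cos\psi\ge\delta$. Define functions $D\ge0$, $\chi\in(-\pi,\pi]$ and $\alpha$ of $z$ by

$$D\cos\chi=h(\psi)+e,\qquad D\sin\chi=r\sin\psi,\qquad \alpha=\chi+\psi.\tag{4}$$

Here $D$ is the distance between the centers of two right-turning circles: the one of radius $r$ tangent to the vehicle, and the one of radius $\underline R$ tangent to the path.

*Arches.* Let $M$ be the least positive integer with $(2M+1)\delta>r$. Let $\Lambda=[0,(M+\frac12)\pi]$ if $\delta<r$, and $\Lambda=[0,\arcsin(r/\delta)]$ if $\delta\ge r$. Write $\lambda\in\Lambda$ as $(N-1)\pi+\beta$, with an integer $N\ge1$ and $\beta\in[0,\pi]$, and set

$$\phi=\arcsin\Big(\frac\delta r\sin\beta\Big),\qquad \xi=(2N-1)h(\phi)-\delta\cos\beta,\qquad L=r\big[\lambda+(2N-1)\phi\big].\tag{5}$$

These are continuous in $\lambda$. The points $\zeta(\lambda)=(\xi,-\phi)$ form a chain of arches. Define $f$ by $f(\xi(\lambda))=\phi(\lambda)$.

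*Remaining distance.* Let $b(\lambda)=D(\zeta(\lambda))$ and $\gamma(\lambda)=-\chi(\zeta(\lambda))\in[0,\frac\pi2)$, and set

$$\tau(\lambda)=L-r\alpha(\zeta(\lambda))=r[\lambda+\gamma+2N\phi],\qquad T(D)=\max\{\tau(\lambda):b(\lambda)=D\}.\tag{6}$$

If $\delta<r$, then $b$ has exactly one interior local maximum, at a parameter $\lambda_1$. Define $T_1$ by $T_1(b(\lambda))=\tau(\lambda)$ for $\lambda\le\lambda_1$. Let $\lambda_2>M\pi$ be the unique parameter with $\tau(\lambda_2)=T_1(b(\lambda_2))$, and put $\xi_i=\xi(\lambda_i)$. If $\delta\ge r$, put $T_1=T$ and $\xi_1=\xi_2=\infty$. In both cases let

$$U=r\alpha+T(D),\qquad U_1=r\alpha+T_1(D).$$

*Switching curve.* For $\eta\in[0,r]$ outside $(\xi_1,\xi_2)$, let $\Phi(\eta)=f(\eta)$. For $\eta\le r$ inside this interval, let $\Phi(\eta)$ be the unique solution $\vartheta\ge f(\eta)$ of

$$U_1(\eta,-\vartheta)=U(-\eta,\vartheta).\tag{7}$$

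We call this part the *dispersal arc*. Put $\Phi(\eta)=\Phi(r)$ for $\eta>r$. Finally, for $0<\epsilon<\Phi(\delta)$, let $\Phi_\epsilon=\Phi$ on $[0,\delta]$ and $\Phi_\epsilon=\max\{\Phi,\epsilon\}$ on $[\delta,\infty)$.

**Lemma 1.** These objects are well defined. The function $\Phi$ is continuous with values in $[0,\frac\pi2)$. It vanishes exactly at $0$ and at the *cusps* $2N\delta$, $1\le N<M$.

The parameter $\epsilon$ only prevents a Filippov solution from resting at a cusp. If $\underline R>4r/3$, there are no cusps, and $\Phi_\epsilon=\Phi$ for small $\epsilon$. The proofs are deferred to the Appendix.

### 3.1 Maximal Forward Invariant Set of Lateral and Heading Errors

With $e_*=e\operatorname{sign}\psi$, define

$$W(z)=\max\{|e|,\ D(e_*,\psi)-\delta\},\qquad \mathcal S_w=\{z\in\mathcal B_w:W(z)\le w\}.$$

Since $D^2=(e+\delta)^2+2r(\underline R+e)(1-\cos\psi)$,

$$\mathcal S_w=\Big\{z\in\mathcal B_w:\ 2r(1-\cos\psi)\le(w-e_*)\,\frac{w+2\delta+e_*}{\underline R+e_*}\Big\}.\tag{8}$$

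**Theorem 1** (Maximal Robust Invariance). Let $\underline R>r$ and $0<w\le r$.

(a) For every path satisfying Assumption 1 and every disturbance, $\mathcal S_w$ is forward invariant under (3), and $W$ is nonincreasing along motions in it.

(b) If $z_0\in\mathcal B_w\setminus\mathcal S_w$, there is a circular path of radius $\underline R$ on which, under the extreme disturbance, every input takes $z$ out of $\mathcal B_w$.

**Remark 1.** Every point of the set of Xue and Yong (2026) lies in $\mathcal B_w$ and satisfies $2r(1-\cos\psi)\le w-e_*$. Their condition $\underline R\ge2r-w$ says exactly that the fraction in (8) is at least one. Thus $\mathcal S_w$ contains their set, strictly so when $\underline R>2r-w$.

### 3.2 Minimax Sliding Mode Control

For $z\in\mathcal S_r$ on or above the curve $\psi=-\operatorname{sign}(e)\Phi(|e|)$, define

$$V(z)=\begin{cases}U_1(z),&\text{if }\psi<0\text{ and }e\le\xi_2,\\ U(z),&\text{otherwise.}\end{cases}\tag{9}$$

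Below the curve, set $V(z)=V(-z)$.

**Theorem 2** (Convergence in Finite Distance). Let $\underline R>r$ and $z_0\in\mathcal S_r$. For every path satisfying Assumption 1 and every disturbance, each motion under (3) reaches $z=0$ within a distance $V(z_0)+o(1)$ and stays there. The term $o(1)$ tends to zero with $\epsilon$, uniformly over all these motions. It equals zero for small $\epsilon$ if $\underline R>4r/3$. Moreover, on $\mathcal S_r$,

$$\pi r\Big(\frac{W}{2\delta}-1\Big)\le V\le\pi r\Big(\frac{W}{2\delta}+4\Big).\tag{10}$$

**Theorem 3** (Optimality). Consider any controller without preview.

(a) If $\underline R>r$, then $J(z_0)\ge V(z_0)$ for all $z_0\in\mathcal S_r$. The extreme disturbance and paths made of finitely many arcs of radius $\underline R$ suffice for this bound.

(b) If $\underline R\le r$, then $J(z_0)=\infty$ for all nonzero $z_0\in\mathcal B_r$. Paths with $\sup|\kappa|<1/r$ suffice for this.

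Hence $V$ is the infimum sought in Problem 1.

**Remark 2.** Only one case allowed by Xue and Yong (2026) has $\underline R\le r$. It is the disturbance-free borderline case $\underline R=R$ of Balluchi et al. (1996). Theorem 3(b) does not exclude convergence on each fixed path there, but it does exclude a distance bound valid for all paths.

## 4. Numerical Example

The following values come from the formulas above, not from simulation. Xue and Yong (2026) use $R=0.8$ and $\bar d_1=\bar d_2=0.1$, so that $r\approx0.978$. Their test path has $\underline R=2$. We take $w=R$.

| | Xue and Yong | This paper |
|---|---|---|
| Threshold for $\underline R$ | $1.156$ | $0.978$ |
| Largest heading error at $e=0$, for $\underline R=2$ | $53.8^\circ$ | $65.3^\circ$ |
| Distance from $\pm(0.5,30^\circ)$, for $\underline R=2$ | no bound | $3.03$ |
| Distance from $\pm(0.5,-30^\circ)$, for $\underline R=2$ | no bound | $1.44$ |

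For $\bar d_1=\bar d_2=\frac12$ we have $r=3R$, so their convergence theorem does not apply. With $\underline R=3.25R$, the minimax distance from $z_0=(R,0)$ is exactly $T(5\delta)=6\pi R$.

## 5. Conclusions

For lateral errors up to $r$, we have determined the curvature threshold, the maximal invariant sets and the minimax convergence distance for path tracking without preview. The optimality statement concerns distance rather than time, and its worst-case paths are not required to avoid themselves. We have not determined how much preview can shorten the distance, nor analyzed a boundary layer against chattering.

## 6. Appendix

### 6.1 Preliminaries

Since $V$ is not Lipschitz, we need a weak notion of derivative. A continuous function $\varphi(\ell)$ has *rate* $\rho$ on a set $E$ if $E$ is a countable union of sets $E_j$, on each of which $\varphi$ coincides with a Lipschitz function $\varphi_j$ satisfying $\varphi_j'=\rho$ almost everywhere on $E_j$. The next fact is classical (cf. Saks (1937)).

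**Lemma 2.** A continuous function with a nonpositive rate on an interval is nonincreasing.

*Proof.* Suppose $\varphi(\ell_1)<\varphi(\ell_2)$ with $\ell_1<\ell_2$. After subtracting a small linear function, we may assume that the rate is negative. For each intermediate value, take the last point of $[\ell_1,\ell_2]$ at which it is attained. If this point lies in $E_j$, then either it is isolated from the right in $E_j$, or $\varphi_j$ does not have a negative derivative there. Such points form a null set, whose image under $\varphi_j$ is null. Countably many null sets cannot cover an interval of values. ∎

For $e>-\underline R$, $|\psi|\le\frac\pi2$ and $D>0$, differentiating (4) gives

$$D_e=\cos\chi,\quad D_\psi=(\underline R+e)\sin\chi,\quad D\alpha_e=-\sin\chi,\quad D\alpha_\psi=(\underline R+e)\cos\chi.\tag{11}$$

So $D$ is 1-Lipschitz in $e$, strictly increasing in $|\psi|$, and strictly increasing in $e$ for $e\ge0$. Also,

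$$h+e<0\ \Longrightarrow\ D<r,\tag{12}$$

because then $0<-e-h<r\cos\psi$.

Along any Lipschitz curve $z(\ell)$ with $e'=\sin\psi$, put

$$\nu=\psi'+\frac{h+e}{r(\underline R+e)}.$$

By (4) and (11),

$$D'=\nu(\underline R+e)\sin\chi,\qquad r\alpha'=-1+\nu\,\frac{r(\underline R+e)\cos\chi}{D}.\tag{13}$$

If $\tilde\nu$ is the same quantity for the curve $-z(\ell)$, then

$$\nu+\tilde\nu=\frac{2(\underline R\,h-e^2)}{r(\underline R^2-e^2)}.\tag{14}$$

Along a motion of (2),

$$\nu=\Big(au+\frac1r\Big)-\cos\psi\Big[\frac{\kappa}{1-\kappa e}+\frac1{\underline R+e}\Big].$$

The square bracket increases with $\kappa$ and vanishes at $\kappa=-1/\underline R$. For $|\psi|\le\frac\pi2$ this gives two facts.

- **(F1)** If $u=-1$, then $\nu\le0$ for every path and disturbance.
- **(F2)** If $\kappa=-1/\underline R$ and the disturbance is extreme, then $\nu\ge0$ for every input.

### 6.2 Proof of Lemma 1

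*Step 1: The arches.* Put $m=-\delta\cos\beta$, $q=r\cos\phi=\sqrt{r^2-\delta^2+m^2}$ and $h=h(\phi)=\underline R-q$. Then $dm/d\beta=r\sin\phi$ and $d\phi/d\beta=-m/q$. Hence

$$\frac{d\xi}{d\lambda}=r\sin\phi\,\Big[1-(2N-1)\frac mq\Big],\qquad dL=\frac{d\xi}{\sin\phi}.\tag{15}$$

Moreover, $(b\cos\gamma,\,b\sin\gamma)=(2Nh+m,\ \delta\sin\beta)$, so

$$b^2=\delta^2+4Nh(Nh+m),\qquad \frac{d(b^2)}{d\lambda}=4Nrh\sin\phi\,\Big[1-\Big(2N+\frac mh\Big)\frac mq\Big].\tag{16}$$

Both square brackets are positive when $m\le0$, since $|m|\le h$.

If $\delta\ge r$, then $m\le0$ throughout, so $\xi$ and $b$ increase strictly. Their final values satisfy $\xi=\underline R-\sqrt{\delta^2-r^2}>r$ and $b\ge h+\xi>\underline R$.

Now let $\delta<r$. As $m$ goes from $0$ to $\delta$, the ratio $m/q$ increases from $0$ to $\delta/r$, and $m/h$ increases from $0$ to $1$. Positive $m$ occurs only for $N\le M$, where $(2N-1)\delta\le r$. So $\xi$ increases strictly on $\Lambda$, and its final value is at least $(2M+1)\delta>r$.

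The bracket in (16) changes sign on arch $N\le M$ exactly when $(2N+1)\delta>r$, that is, when $N=M$. It then does so once, at some $\lambda_1\in((M-\frac12)\pi,M\pi)$. Thus $b$ increases strictly from $\delta$ on $[0,\lambda_1]$, decreases strictly to $b(M\pi)=(2M+1)\delta>r$, and then increases strictly.

Let $\bar h$ be the value of $h$ at $\beta=\pi/2$, which is its maximum. The final value of $b^2$ is $\delta^2+4(M+1)^2\bar h^2$. This exceeds $\underline R^2$, and it exceeds $b(\lambda_1)^2\le\delta^2+4M(M+1)\bar h^2$.

Finally, at $\lambda_1$ we have $m>0$ and $hq=(2Mh+m)m$. Therefore

$$\underline R\,h(\phi(\lambda_1))=h^2+2Mhm+m^2\le\big((2M-1)h+m\big)^2=\xi_1^2.\tag{17}$$

*Step 2: The branches of $T$.* By (11), $de=\cos\chi\,dD-D\sin\chi\,d\alpha$. Along $\zeta$ this reads $d\xi=\cos\gamma\,db+r\sin\phi\,d\alpha$. With (15) and $b\sin\gamma=r\sin\phi$, we get

$$d\tau=\frac{r\cot\gamma}{b}\,db.\tag{18}$$

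So on each monotone piece of $b$, $\tau$ is a continuous increasing function of $b$. It is $C^1$ except at finitely many values.

For $\delta<r$, call these functions $T_1,T_2,T_3$. All three are defined on $I=[b(M\pi),b(\lambda_1)]$. Take a value $D$ in the interior of $I$ and its three parameters, in increasing order. Their values of $\xi$ increase. Since $D$ is the same for all three, their values of $\phi$, and hence of $\gamma$, decrease. By (18),

$$\frac{dT_1}{dD}<\frac{dT_2}{dD}<\frac{dT_3}{dD}.$$

Now $T_1=T_2$ at the right end of $I$, and $T_2=T_3$ at the left end. So $T_2<T_1$ except at the right end, and $T_3-T_1$ increases strictly from a negative to a positive value. Its unique zero defines $\lambda_2$.

It follows that $T=T_1$ up to $b(\lambda_2)$ and $T=T_3$ afterwards. In particular, $T$ is continuous and increasing. Also,

$$b(\lambda)<b(\lambda_1)\quad\text{and}\quad\tau(\lambda)<T_1(b(\lambda))\qquad\text{for }\lambda_1<\lambda<\lambda_2.\tag{19}$$

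*Step 3: The reflected arches.* Let $\xi(\lambda)\le r$. At $-\zeta(\lambda)$,

$$(D\cos\chi,\ D\sin\chi)=\big(-2(N-1)h+\delta\cos\beta,\ \delta\sin\beta\big).$$

For $N=1$, this gives $D=\delta$ and $\chi=\lambda$. For $N\ge2$, it gives $D=b(\lambda-\pi)$ and $\chi=\pi-\gamma(\lambda-\pi)$. In the latter case $D<r$ by (12), so $T(D)=\tau(\lambda-\pi)$. Substituting in (6), we obtain in both cases

$$U(-\zeta(\lambda))=L(\lambda).\tag{20}$$

Since $\lambda-\pi\le(M-\frac12)\pi$, the function $\hat D(\eta)=D(-\eta,f(\eta))$ is nondecreasing on $[0,r]$, and $\hat D\ge\delta$. The triangle inequality also gives

$$D(-\zeta(\lambda))\le2(N-1)h+\delta\le\xi(\lambda)+\delta.\tag{21}$$

*Step 4: The rates of $U$ and $U_1$.* Let $G$ be $U$ or $U_1$. Outside finitely many exceptional values of $D$, $G$ locally uses a single $C^1$ branch. Call the parameter $\lambda$ on that branch with $b(\lambda)=D$ *active*. By (11), (13) and (18),

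$$G_\psi=c,\qquad G'=-1+c\,\nu,\qquad c=\frac{r(\underline R+e)\sin(\chi+\gamma(\lambda))}{D\sin\gamma(\lambda)}.\tag{22}$$

On the set of $\ell$ where $D$ has a given exceptional value, $G$ equals $r\alpha$ plus a constant, and $D'=0$ almost everywhere. If $\psi\ne0$ there, (13) gives $\nu=0$ and rate $-1$. If $\chi=0$, (13) gives a rate $-1+c\nu$ with some $c>0$. So at exceptional values the rate has the form $-1+c\nu$ with $c\ge0$, unless $\chi=\pi$.

We now show that $c\ge0$ in (22) in two regions.

**(i)** Suppose $\psi\le0$ and $e\ge\xi(\lambda)$, where $\lambda$ is active. Since $D=b(\lambda)$, we have $|\psi|\le\phi(\lambda)$, and hence $-\gamma\le\chi\le0$. So $c\ge0$, with strict inequality if $e>\xi(\lambda)$.

**(ii)** Let $G=U$ on

$$\mathcal P=\{z\in\mathcal B_r:\ \psi\ge0,\ D\le\underline R,\ \text{and }\psi\ge f(-e)\text{ if }e<0\}.$$

Here $D\ge\delta$ and $\chi\in[0,\pi]$, so we need $\chi+\gamma\le\pi$. This is clear if $h(\psi)+e\ge0$. Otherwise put $\eta=-e>h(\psi)$. Then $\delta<r$, and $D<r$ by (12), so $\lambda<\lambda_1$. We claim that

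$$\eta\le\xi(\lambda)+2h(\phi(\lambda)).\tag{23}$$

If $\lambda>(M-\frac12)\pi$, the right side exceeds $(2M+1)\delta>r\ge\eta$. If not, the right side equals $\xi(\lambda+\pi)$. A larger $\eta$ would then give $D\ge\hat D(\eta)>b(\lambda)$ by Step 3, a contradiction. This proves (23).

Because $D<r$, the function $\vartheta\mapsto h(\vartheta)+\sqrt{D^2-r^2\sin^2\vartheta}$ is strictly decreasing on $[0,\arcsin(D/r)]$. Its values at $\psi$ and at $\phi(\lambda)$ are the left and right sides of (23). So $\psi\ge\phi(\lambda)$, which gives $\sin(\pi-\chi)\ge\sin\gamma$. Both angles lie in $[0,\frac\pi2)$, so $\chi+\gamma\le\pi$.

In $\mathcal P$, the case $\chi=\pi$ occurs only at the points $(-2N\delta,0)$ with $N\ge1$.

*Step 5: The dispersal arc.* Let $\eta=\xi(\mu)\le r$ with $\lambda_1\le\mu\le\lambda_2$. By (19), there is a unique $\bar f(\eta)\in[f(\eta),\phi(\lambda_1)]$ with $D(\eta,-\bar f(\eta))=b(\lambda_1)$. The function $\bar f$ is positive and hence smooth. For $f(\eta)\le\vartheta\le\bar f(\eta)$, (17) gives

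$$\eta^2\ge\underline R\,h(\vartheta).\tag{24}$$

In particular $\eta>h(\vartheta)$, so $(-\eta,\vartheta)\in\mathcal P$ by (12).

On this region consider the continuous function

$$\Delta(\eta,\vartheta)=U_1(\eta,-\vartheta)-U(-\eta,\vartheta).$$

By (i) and (ii), it is strictly decreasing in $\vartheta$. By (20), $\Delta(\eta,f(\eta))=T_1(b(\mu))-\tau(\mu)$. This vanishes for $\mu=\lambda_1,\lambda_2$ and is positive in between, by (19).

For the other endpoint, traverse the curve $z=(-\eta,\bar f(\eta))$ with $e'=\sin\psi$, so that $\eta$ decreases to $\xi_1$. Along $-z$ the value of $D$ is constant, so $\tilde\nu=0$ and $U_1(-z)$ has rate $-1$. By (14) and (24), $\nu\le0$, so $U(z)$ has rate at most $-1$. By Lemma 2, $\Delta$ does not decrease along this curve. It ends at $0$, so $\Delta(\eta,\bar f(\eta))\le0$.

Thus (7) has exactly one root. This root is continuous in $\eta$ because its graph is compact. It equals $f$ at $\xi_1$ and $\xi_2$ when these are at most $r$, and it exceeds $f$ in between. The remaining possible zero $2M\delta$ of $f$ in $[0,r]$ lies in $(\xi_1,\xi_2)$, so the zeros of $\Phi$ are as stated. Finally, $\phi<\frac\pi2$ wherever $\xi\le r$, so $\Phi<\frac\pi2$. ∎

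### 6.3 Proof of Theorem 1

(a) By construction, for each $\eta\in[0,\underline R)$ there is a $\lambda$ with $\xi(\lambda)\le\min\{\eta,r\}$ and $\Phi_\epsilon(\eta)\le\phi(\lambda)$. On the dispersal arc one can take $\lambda_1$. Where $\Phi_\epsilon=\epsilon>\Phi$, one can take the parameter that serves for $\eta=\delta$. Since $D$ is 1-Lipschitz in $e$ and increasing in $|\psi|$, (21) gives

$$D(-\eta,\vartheta)\le\eta+\delta\qquad\text{for }0\le\vartheta\le\Phi_\epsilon(\eta).\tag{25}$$

Consider a motion for as long as $|e|<\underline R$. Near $\psi=\frac\pi2$ we have $u=-1$ and $\psi'<0$, and symmetrically near $-\frac\pi2$. So $|\psi|\le\frac\pi2$ persists.

The function $W$ is continuous. Where $\psi=0$, it equals $|e|$ and has rate $0$. Where $\psi>0$, we have $D-\delta\ge e$, so $W=\max\{-e,D-\delta\}$. There are two cases.

- If $W=-e$, the rate is $-\sin\psi<0$.
- If $W=D-\delta>-e$, then $\sigma<0$. This is immediate for $e\ge0$ and follows from (25) for $e<0$. So $D'\le0$ by (F1) and (13).

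The case $\psi<0$ follows by reflection. By Lemma 2, $W$ is nonincreasing. In particular $|e|\le w$ throughout, and $\mathcal S_w$ is invariant.

(b) By reflection, we may assume $\psi_0>0$ and $D(z_0)>w+\delta$. Take $\kappa\equiv-1/\underline R$. The compact set

$$K=\{z\in\mathcal B_w:\ \psi\ge0,\ D\ge D(z_0)\}$$

does not meet $\psi=0$, where $D=|e+\delta|\le w+\delta$. By (F2) and (13), the error stays in $K$ as long as it stays in $\mathcal B_w$. On $K$, $e'=\sin\psi$ has a positive lower bound. So the error leaves $\mathcal B_w$. ∎

### 6.4 Proof of Theorem 2

*Step 1: Properties of $V$.* Let

$$\mathcal Q=\{z:\ 0\le e\le r,\ -\Phi(e)\le\psi\le0\},$$

and define $V_+$ on all of $\mathcal P\cup\mathcal Q$ by the right side of (9). This domain contains every point of $\mathcal S_r$ on or above the switching curve of $\Phi$.

The two formulas in (9) meet where $\psi=0$ and $0\le e\le\xi_2$, and where $e=\xi_2$ in $\mathcal Q$. At such points $D\le b(\lambda_2)$, so $U=U_1$. Hence $V_+$ is continuous.

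Case (i) of Section 6.2 applies throughout $\mathcal Q$. Indeed, write $e=\xi(\mu)$. If $e\notin(\xi_1,\xi_2)$, then $D\le b(\mu)$, and the active parameter is at most $\mu$. If $e\in(\xi_1,\xi_2)$, then $D\le b(\lambda_1)$, and the active parameter is at most $\lambda_1<\mu$. Together with case (ii), this proves the following.

**(F3)** On $\mathcal P\cup\mathcal Q$, the function $V_+$ is nondecreasing in $\psi$. It has rate $-1+c\nu$ with $c\ge0$, except at the points $(-2N\delta,0)$, $N\ge1$, where it has rate $0$.

On the switching curve, $V_+(z)=V_+(-z)$. This is (7) on the dispersal arc. Elsewhere both sides equal $L(\xi^{-1}(|e|))$, by (6) and (20). So $V$ is continuous on $\mathcal S_r$, and $V(0)=0$. Clearly $V_+\ge0$ on $\mathcal P$. On $\mathcal Q$ we have $V_+(e,\psi)\ge V_+(e,-\Phi(e))=V_+(-e,\Phi(e))\ge0$.

*Step 2: Decrease away from the cusps.* Near $\lambda=N\pi$, the angle $\phi$ is comparable to $|\lambda-N\pi|$, and $d\xi/d\lambda=O(\phi)$ by (15). So for small $\epsilon$, $\Phi_\epsilon$ differs from $\Phi$ only within the intervals

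$$I_N=[2N\delta-C\epsilon^2,\ 2N\delta+C\epsilon^2],\qquad 1\le N<M,$$

where $C$ does not depend on $\epsilon$. Let $\mathcal H_N=I_N\times[-\epsilon,0]$. Outside the boxes $\pm\mathcal H_N$, the sign of $\sigma$ is the same for $\Phi_\epsilon$ as for $\Phi$.

By Theorem 1, the motion stays in $\mathcal S_r$. Outside the boxes and the origin, $V$ has rate at most $-1$:

- Where $\sigma<0$, this follows from (F1) and (F3). Where $\sigma>0$, it follows by reflection.
- Where $\sigma=0$ off the dispersal arc, $V=L(\xi^{-1}(|e|))$ and $|e|'=-\sin\phi$. The rate is $-1$ by (15).
- On the dispersal arc, (14) and (24) show that $\nu\le0$ or $\tilde\nu\le0$. Apply (F3) to $V=V_+(z)$ in the first case and to $V=V_+(-z)$ in the second.

By Lemma 2, $V+\ell$ is nonincreasing on every interval that avoids the boxes and the origin.

*Step 3: Passing a cusp.* Suppose the motion meets $\mathcal H_N$. The case of $-\mathcal H_N$ is symmetric. While $e>\delta$ and $\psi>-\epsilon$, we have $u=-1$, so (F1) gives

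$$\psi'\le-\frac{2\delta}{r(\underline R+r)}.$$

Hence $\psi\le-\epsilon$ after a distance $O(\epsilon)$, and this persists while $e>\delta$. Then $e'\le-\sin\epsilon$, so $e<\min I_N$ after a further distance $O(\epsilon)$.

At that moment $z$ is within $O(\epsilon)$ of $(2N\delta,0)$. So $D(-e,\psi)-\delta$ is close to $(2N-2)\delta$, and $W=e<\min I_N$. By Theorem 1, the motion never meets $\pm\mathcal H_N$ again.

There are thus at most $M-1$ such passages. By uniform continuity of $V$, each raises $V+\ell$ by $o(1)$. Since $V\ge0$, the origin is reached by $\ell=V(z_0)+o(1)$. The error then stays there because $W$ is nonincreasing. If $\underline R>4r/3$, then $M=1$ and there are no passages.

*Step 4: Proof of (10).* By symmetry, take $z$ on or above the switching curve. Let $k=\lfloor W/(2\delta)\rfloor$. Then $k\pi\in\Lambda$, with

$$\xi(k\pi)=2k\delta,\qquad b(k\pi)=(2k+1)\delta,\qquad L(k\pi)=\tau(k\pi)=k\pi r.$$

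If $\psi\ge0$ and $W=D-\delta$, then $V\ge T(W+\delta)\ge k\pi r$. Otherwise $W=|e|$ and $e\psi\le0$, where for $\psi<0$ we use (25). Then Step 1 and (20) give $V\ge U(-W,f(W))=L(\xi^{-1}(W))\ge k\pi r$. This proves the lower bound.

On $\mathcal P$ we have $D\sin\alpha=(\underline R+e)\sin\psi\ge0$. So $\alpha\le\pi$ and $V\le\pi r+T(W+\delta)$. On $\mathcal Q$ we have $V\le V(e,0)=T(W+\delta)$.

Write $T(W+\delta)=\tau(\lambda)$ with $b(\lambda)=W+\delta$. Since $b\ge(2N-1)\delta$, we have $(2N-2)\delta\le W\le r$. Therefore

$$\lambda\le\pi\Big(\frac W{2\delta}+1\Big),\qquad \gamma\le\frac\pi2,\qquad 2N\phi\le\pi+(2N-2)\frac{\pi\delta}{2r}\le\frac{3\pi}2 .$$

Inserting these in (6) gives the upper bound. ∎

### 6.5 Proof of Theorem 3

(a) Assume $J(z_0)<\infty$ and fix the extreme disturbance. All motions from $z_0$ stay in $\mathcal B_r$, so $\hat s$ is nondecreasing. They also stay in $\mathcal S_r$. Otherwise, at a moment when $z\notin\mathcal S_r$, we could replace the path ahead by the circle of Theorem 1(b). As the controller has no preview, one of its motions would then leave $\mathcal B_r$.

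By reflection, assume that $z_0$ is on or above the switching curve of $\Phi$. We build the path in phases. A *right phase* starts at a point of $\mathcal P\cup\mathcal Q$ and continues the path with $\kappa=-1/\underline R$. It ends when $e\ge0$ and $\psi=-\Phi(e)$ first hold together. By (F2), $\nu\ge0$ during the phase.

We claim that $z$ stays in $\mathcal P\cup\mathcal Q$ during a right phase. While $e<0$ and $\psi>0$, the value $\eta=-e$ decreases, and $D$ does not decrease by (13). Since $\hat D$ is nondecreasing, the inequality $D\ge\hat D(\eta)$ persists, and it is equivalent to $\psi\ge f(\eta)$. So, while $e<0$, the angle $\psi$ could vanish only at a point $(-2N\delta,0)$. Near such a point $h+e<0$, and $\nu\ge0$ forces $\psi'>0$. Thus the point cannot be reached from $\psi>0$, and a phase that starts there enters $\psi>0$ at once.

Once $e\ge0$, the error remains above the switching curve until the phase ends. It cannot return to $e<0$, since $e'>0$ when $e=0$ and $\psi>0$. This proves the claim.

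By (F3) and Lemma 2, $V_+(z)+\ell$ is nondecreasing during the phase. If the phase ends, then $-z\in\mathcal P$ and $V_+(-z)=V_+(z)$. We then cut the path at the current projection and continue it with $\kappa=1/\underline R$. The motion so far is retained, because the controller has no preview. The reflected argument applies to this *left phase*, and we continue alternately.

Fix $\ell_0<V(z_0)$. For $\ell\le\ell_0$ we have

$$V_+(\pm z(\ell))\ge V(z_0)-\ell_0>0,$$

with the sign of the current phase. So $z$ is bounded away from the origin, and $|e|$ is bounded away from zero at the ends of phases. Consecutive phases end with opposite signs of $e$, and $|e'|\le1$. Hence only finitely many phases start before $\ell_0$.

The resulting path satisfies Assumption 1, and the corresponding motion has $z\ne0$ on $[0,\ell_0]$. Thus $J(z_0)\ge\ell_0$. Letting $\ell_0\uparrow V(z_0)$ proves (a).

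(b) For every $\delta>0$, the paths with $|\kappa|\le1/(r+\delta)$ are admissible, so the results above apply to this subclass. If $z_0$ lies outside the corresponding set $\mathcal S_r$, then $J(z_0)=\infty$ by Theorem 1(b). Otherwise, part (a) and (10) give

$$J(z_0)\ge\pi r\Big(\frac{\max\{|e_0|,\ r|\sin\psi_0|-\delta\}}{2\delta}-1\Big).$$

For $z_0\ne0$, the right side tends to infinity as $\delta\downarrow0$. ∎
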